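# On the Time Change Needed for a Bounded Error in the Gaussian Approximation of Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

**0.** Let $F_n$ be the empirical distribution function of $n$ independent observations which are uniformly distributed over $[0,1]$, and let $D_n(s)=F_n(s)-s$. Müller [13] estimated the Prokhorov distance between the two-parameter process formed from the $D_n$ and its Gaussian limit. For the variable $s$ he used Skorokhod's topology, in which two functions are compared after a small change of the argument. In the proof, however, he majorized the Skorokhod metric by the uniform norm. We ask what is gained by making use of the change of argument, and how large this change has to be.

In the uniform norm the best rate is known. Skorokhod's embedding approximates $\sqrt nD_n$ by a Brownian bridge $B$ to within $n^{-1/4}$, up to logarithms ([3], [13]; for random walks see [9], [15]). Kiefer [10] showed that this embedding can do no better. Komlós, Major and Tusnády [11] obtained, by a different construction,

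$$\|nD_n-\sqrt n\,B\|_\infty=O(\log n)$$

with high probability, and the logarithm cannot be lowered (see [7]). In the Skorokhod metric this gives the Prokhorov distance $O(n^{-1/2}\log n)$, which is the best published bound known to me.

Now replace $B$ by $B\circ\lambda$, where $\lambda$ is a random time change which moves no point by $h$ or more. It turns out that $h=n^{-3/4}$ is critical.

- If $hn^{3/4}\to\infty$, the error can be kept below an absolute constant with probability tending to 1 (Theorem 1).
- If $hn^{3/4}\to0$, the error tends to infinity in probability under every joint distribution. For $h=n^{-\gamma}$ with $3/4<\gamma\le1$ the best error is still of order $\log n$ (Theorem 2).
- At any fixed probability level, a bounded error is attainable if and only if $\liminf hn^{3/4}>0$.

Consequently the Prokhorov distance between $\sqrt nD_n$ and $B$ in the Skorokhod metric is of exact order $n^{-1/2}$. For the two-parameter process of [13] a logarithm remains necessary (Theorem 3). When $hn^{3/4}$ tends to 0 more slowly than every power of $n$, I do not determine the exact order of the error.

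The exponent has a heuristic explanation. A stretch of $\ell$ observations has skewness $\ell^{-1/2}$, which can be detected from the $n/\ell$ available stretches only if $\ell$ is below $\sqrt n$. (The same threshold occurs in the normal approximation of multinomial experiments [4].) A time change has to move about $\sqrt\ell$ observations to conceal this skewness, and $n^{1/4}$ observations occupy an interval of length $n^{-3/4}$.

Some ingredients of the proofs are borrowed. Obtaining a small error at the price of a random clock is the idea of Skorokhod's embedding, and the stopping times below are those of Azéma and Yor [1] for the exponential law. The representation of order statistics by independent exponential variables is Rényi's and is also used in [13]. The lower bounds adapt the method of Bártfai [2] and of Erdős and Rényi [8]. The main new step is the correction of the clock of the embedding, which is off by about $\sqrt n$ observations, down to $n^{1/4}$ observations.

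**1.** By a *coupling* we mean a joint distribution of $D_n$ and a Brownian bridge $B$ on $[0,1]$. Given a coupling, put

$$d_n(h):=\inf_\lambda\|nD_n-\sqrt n\,B\circ\lambda\|_\infty ,$$

where $\lambda$ runs through the increasing homeomorphisms of $[0,1]$ with $\|\lambda-\mathrm{id}\|_\infty<h$. Piecewise linear $\lambda$ with rational vertices suffice, so $d_n(h)$ is measurable. The letter $C$ denotes absolute constants, not always the same.

**Theorem 1.** *There is an absolute constant $C$ such that for all $n\ge1$, $n^{-4/5}\le h\le n^{-1/2}$ and $1\le y\le n^{1/6}$ some coupling satisfies*

$$P[d_n(h)>Cy]\le\frac{C}{y\,h^2n^{3/2}} .$$

*Proof.* For bounded $n$ the statement is trivial. It therefore suffices to find, for large $n$ and $n^{1/6}\le H\le n^{1/2}$, a coupling with

$$P[d_n(CH/n)>Cy]\le C\sqrt n/(yH^2),\tag{1}$$

and then to take $H=nh/C$.

We write $Z\ll a$ if $\|Z\|_p\le C_pa$ for every $p$ and all $n\ge n_0(p)$, where $C_p$ and $n_0(p)$ depend on $p$ only. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$, uniformly in the parameters. If $Z\ll a$ and $\eta>0$, then $[|Z|>n^\eta a]$ is negligible, and so is a union of polynomially many such events. We fix

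$$\nu=n+1,\quad m=\lceil\nu H^{-3/2}\rceil,\quad b=\nu/m,\quad w=H^2/b,\quad \bar r=\lfloor H^{3/5}\rfloor,\quad n_i=b(m-i).$$

Thus $b\asymp H^{3/2}$ and $w\asymp H^{1/2}$.

A *configuration with $N$ spacings* on $[0,\ell]$ is a sequence $0=V_0<V_1<\dots<V_N=\ell$. Its counting function is $K(v)=\#\{k\ge1:V_k\le v\}$. It is *uniform* if $V_1,\dots,V_{N-1}$ are the order statistics of independent uniform points. If $\ell=N$, we call $Y(v)=K(v)-v$ its *sawtooth*. For a uniform configuration with $\ell=N=\nu$, the function $s\mapsto Y(\nu s)$ differs by at most 1 from a version of $nD_n$.

The first step finds a uniform configuration inside a Brownian bridge. It has the wrong number of points and runs on the wrong clock. The second step prescribes where points are to be inserted or deleted, and the remaining steps carry this out.

*First step: the embedding.* Let $W$ be a Brownian motion and $\tau_0=0$. Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $W$ exceeds its minimum since $\tau_{k-1}$ by 1. The increment process on $[\tau_{k-1},\tau_k]$ is the $k$-th *cycle*, and its *depth* is $G_k=W(\tau_{k-1})-\min_{[\tau_{k-1},\tau_k]}W$. The cycles are independent and identically distributed. Their duration and depth both have mean 1 and an exponential moment. Put $S_k=G_1+\dots+G_k$, so that $W(\tau_k)=k-S_k$. For $\tau_k\le t<\tau_{k+1}$ put

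$$\kappa(t)=k,\qquad v(t)=S_k+W(\tau_k)-\min_{[\tau_k,t]}W .$$

Then $v$ is continuous and nondecreasing, and $0\le W-(\kappa-v)<1$.

A cycle consists of *low excursions* above the running minimum, of height less than 1, followed by one *rise* of height 1. By excursion theory ([14], Ch. XII) and the strong Markov property, these pieces, indexed by $v$, form a Poisson point process. The rises occur at the points $S_k$, which form a Poisson process of rate 1. These points, the sequence of the rises, and the process of low excursions are independent.

Let $N=\kappa(\nu)+1$ and $v^*=v(\nu)$. Let $\mathscr G$ be generated by $N$, $v^*$, the low excursions before $v^*$ with their indices, the $N-1$ completed rises in their order but without their indices, and the piece in progress at time $\nu$, stopped at that time. We need three facts.

(a) *Given $\mathscr G$, the points $S_1,\dots,S_{N-1}$ are uniform order statistics in $(0,v^*)$.* Apply the compensation formula to the piece in progress at time $\nu$. It writes an expectation as an integral over a fixed index $v$ and an independent piece. The integrand is restricted by a condition involving only that piece and the total duration of the pieces before $v$. This duration does not depend on the indices of the rises. For fixed $v$, and given their number, these indices are uniform and independent of everything else.

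(b) *For $k<N$, $\tau_k$ is determined by $\mathscr G$ and $S_k$.* It is the total duration of the first $k$ rises and of the low excursions before $S_k$.

(c) *Given $N$ and $W(\nu)$, the first $N-1$ cycles are exchangeable.* Indeed, the event $[N=k+1]$, and $W(\nu)$ on this event, are invariant under permutations of the first $k$ cycles.

We now condition on $[|W(\nu)|\le1]$, an event of $\mathscr G$ with probability of order $n^{-1/2}$. Negligible events stay negligible. The process $\beta(t)=W(t)-tW(\nu)/\nu$ is independent of $W(\nu)$, so $B(s)=\nu^{-1/2}\beta(\nu s)$ is still a Brownian bridge. We condition further on $[|N-\nu|\le\bar rm]$. The complement of this event is negligible because $\bar rm\ge n^{11/20}/2$, so the law of $B$ changes negligibly in total variation. Facts (a) to (c) remain true, and $N/\nu\to1$ uniformly.

Put $V_k=NS_k/v^*$ for $k<N$, $V_N=N$, and $V(t)=Nv(t)/v^*$. Given $\mathscr G$, the $V_k$ form a uniform configuration, which we call the *source*. Let $K$ and $Y$ be its counting function and sawtooth. Since $|v^*-N|\le2$ and $K(V(t))-\kappa(t)\in\{0,1\}$,

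$$|Y(V(t))-\beta(t)|\le4\qquad(0\le t\le\nu).\tag{2}$$

The error of the clock is measured by $\delta_k=\tau_k-S_k$ for $k<N$ and $\delta_N=\nu-N$. If $k\le l\le N$ are functions of $N$ with $l-k\le j$, where $j\ge n^{1/5}$ is nonrandom, then

$$\delta_l-\delta_k\ll\sqrt j .\tag{3}$$

To see this, suppose first that $l<N$. Split $[k,l]$ into at most nine parts of length at most $j'=\min(j,\lfloor\nu/4\rfloor)$. By (c), the increment over one part is distributed like $\tau_g-S_g$ with some $g\le j'$ depending on $N$. Under Wiener measure $\max_{g\le j'}|\tau_g-S_g|\ll\sqrt{j'}$. Outside the negligible event $[\tau_{j'}>\nu/2]$ this maximum is determined by $W$ on $[0,\nu/2]$, where the conditioning has a bounded density. This proves (3) for $l<N$. Finally,

$$\delta_N-\delta_{N-1}=\nu-\tau_{N-1}-1-W(\tau_{N-1})$$

is bounded in modulus by 3 plus the duration and the depth of the $N$-th cycle. The largest duration or depth among the first $2\nu$ cycles is $\ll n^\eta$ for every $\eta>0$, and (3) follows.

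We divide the source into $m$ *blocks* by putting

$$k_i=\lfloor iN/m\rfloor,\qquad b_i=k_{i+1}-k_i,\qquad R_i=N-k_i,\qquad L_i=N-V_{k_i}.$$

Then $b_i\asymp b$ and $R_i\asymp n_i$. From now on read $\tau_N$ as $\nu$. By (3), the bound on the cycles, and $\sqrt b\le H^{3/4}$, we have outside a negligible event

$$|t-V(t)-\delta_{k_i}|\le H\qquad(\tau_{k_i}\le t\le\tau_{k_{i+1}},\ 0\le i<m).\tag{4}$$

For such $t$ the point $V(t)$ lies in the $i$-th block.

Given $\mathscr G$, the ratios $Q_i=L_{i+1}/L_i$ $(i\le m-2)$ are independent, with laws $\mathrm{Beta}(R_{i+1},b_i)$. Let $\Gamma_k(\cdot)$ be the quantile function of the gamma law with shape $k$. Multiplying $Q_i$ and $1-Q_i$ by an auxiliary gamma variable with shape $R_i$, we may write

$$Q_i=\frac{\Gamma_{R_{i+1}}(U_i)}{\Gamma_{R_{i+1}}(U_i)+\Gamma_{b_i}(U_i^*)},\tag{5}$$

where the $U_i,U_i^*$ are independent uniform variables, independent of $\mathscr G$. Let $\mathscr F_i$ be generated by $\mathscr G$ and the pairs $(U_j,U_j^*)$ with $j<i$, and let $\mathscr F_m=\mathscr F_{m-1}$. By (b), $(\delta_{k_i})$ is adapted. Given $\mathscr F_m$, the configurations inside the blocks are independent and uniform.

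*Second step: the schedule.* The following lemma will be used twice. It says that a process with Brownian increments can be followed predictably, at a bounded distance and at moderate speed.

**Lemma 1.** *Let $\omega\ge1$. Let $(x_i)_{0\le i\le m}$ be adapted, with $x_0=x_m=0$ and $x_j-x_i\ll\sqrt{(j-i)/\omega}$ for $i<j$. Then there is a predictable sequence $(a_i)$ with*

$$a_0=a_m=0,\qquad a_{i+1}-a_i\ll1/\omega,\qquad|a_i-x_{i-1}|\le6\quad(0<i<m).$$

*Proof.* We may assume that $\omega$ is a power of 2. Put $x_j=0$ for $j<0$. For $s=1,2,4,\dots,\omega$ put

$$x_i^{(s)}=\min\Big(1,\frac{m-i}s\Big)\,\frac1s\sum_{j=i-s}^{i-1}x_j .$$

These sequences are predictable and vanish at $0$ and $m$, and $x^{(1)}_i=x_{i-1}$ for $i<m$. The hypothesis gives

$$x_i^{(s)}-x_i\ll(s/\omega)^{1/2},\qquad x^{(s)}_{i+1}-x^{(s)}_i\ll(s\omega)^{-1/2};$$

for $m-i\le s$ use $x_m=0$. Let $T_s(u)=\operatorname{sign}(u)\,(|u|-(s/\omega)^{1/4})_+$ and

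$$a=x^{(\omega)}+\sum_{s<\omega}T_s\big(x^{(s)}-x^{(2s)}\big).$$

Then $|a-x^{(1)}|\le\sum_{k\ge1}2^{-k/4}<6$. At a given index, the $s$-th term of the sum is nonzero with probability at most $C_p(s/\omega)^{2p}$. Since $T_s$ is 1-Lipschitz, Schwarz' inequality shows that the increments of this term are $\ll(s\omega)^{-1/2}(s/\omega)$. These bounds add up to $O(1/\omega)$. ∎

Note that $a_i-x_i\ll1$. If $\omega\ge w$, then also $\max_i|a_i-x_i|\le7$ outside a negligible event.

By (3), the lemma applies with $\omega=w$ to $x_i=(\delta_{k_i}-i\delta_N/m)/H$. The integers $A_i^0=\lfloor Ha_i+i\delta_N/m\rfloor$ are predictable and run from $0$ to $\delta_N$. Their increments are $\ll H/w+\sqrt n/m+1\ll b/H$, and so exceed $\bar r$ in modulus only on a negligible event.

Put $A_0=0$, and let $A_{i+1}$ be the integer nearest to $A^0_{i+1}$ subject to

$$|A_{i+1}-A_i|\le\bar r,\qquad|\delta_N-A_{i+1}|\le\bar r(m-i-1).$$

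This is possible because $|\delta_N|\le\bar rm$. Then $A$ is predictable, $A_m=\nu-N$, and $A=A^0$ outside a negligible event. Hence $r_i:=A_{i+1}-A_i$ satisfies $|r_i|\le\bar r$ and $r_i\ll b/H$. Outside a negligible event,

$$|A_i-\delta_{k_i}|\le8H\qquad(0\le i\le m).\tag{6}$$

We shall construct a *target* configuration on $[0,\nu]$ whose $i$-th block has $b_i'=b_i+r_i$ spacings. Put $R_i'=\sum_{j\ge i}b_j'$. Then $R_0'=\nu$, and $b_i'$ and $R'_{i+1}$ are $\mathscr F_i$-measurable. Moreover $b_i'\asymp b$, $R_i'\asymp n_i$ and $R_i'-R_i\ll n_i/H$.

*Third step: provisional block lengths.*

**Lemma 2.** *Let $U$ be uniform and $\gamma_k=\Gamma_k(U)-k$. Then $\gamma_k\ll\sqrt k$ and $\gamma_l-\gamma_k\ll(l-k)/\sqrt k$ for $l>k\ge1$.*

*Proof.* The first bound is standard. For the second we may take $l=k+1$, with $k$ large in terms of $p$. Let $F$ and $G$ be the distribution functions of $\Gamma_k(U)+1$ and $\Gamma_{k+1}(U)$, and let $g=G'$. We use the inequality

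$$\|F^{-1}(U)-G^{-1}(U)\|_p^p\le p^p\int|F-G|^pg^{1-p},$$

which is the one-dimensional case of a bound of Ledoux [12]. To verify it, differentiate the quantile function of $(1-t)G+tF$ in $t$. The derivative has $L^p$-norm at most $(1-t)^{1/p-1}(\int|F-G|^pg^{1-p})^{1/p}$, and one integrates over $t$.

The distribution functions of $\Gamma_k(U)$ and $\Gamma_{k+1}(U)$ differ by $g$. Hence

$$\frac{F(x)-G(x)}{g(x)}=1-\frac kx\int_0^1\Big(1-\frac ux\Big)_+^{k-1}e^u\,du .$$

This is $O((|x-k|+1)/k)$ for $|x-k|\le k/2$. Elsewhere it is at most $1+ek/x$ in modulus, and that region contributes an exponentially small amount. So its norm in $L^p(g\,dx)$ is at most $C_pk^{-1/2}$. ∎

Define $Q_i'$ by (5), with $R'_{i+1},b_i'$ in place of $R_{i+1},b_i$. Put $L_0'=\nu$, $L'_{i+1}=L_i'Q_i'$ for $i\le m-2$, and $L_m'=0$. For $i<m$ let $M_i=L_i/R_i$ and $M_i'=L_i'/R_i'$, and let $M_m=M_{m-1}$, $M'_m=M'_{m-1}$. These are martingales starting at 1. For $i\le m-2$ we have $M_{i+1}=M_i(1+z_i)$, where

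$$z_i=\frac{b_i\gamma/R_{i+1}-\gamma^*}{R_i+\gamma+\gamma^*},\qquad\gamma=\Gamma_{R_{i+1}}(U_i)-R_{i+1},\quad\gamma^*=\Gamma_{b_i}(U_i^*)-b_i .$$

The same formula with primed parameters gives $z_i'$. Let $\varepsilon_i$ be the larger of $|r_i|/b_i$ and $|R'_{i+1}-R_{i+1}|/R_{i+1}$. Then $\varepsilon_i\le\frac12$ and $\varepsilon_i\ll1/H$.

Condition on $\mathscr F_i$. The numerator of $z_i$ is $\ll\sqrt b$, and the reciprocal of the denominator is $\ll1/n_i$; the same holds for $z_i'$. By Lemma 2, passing to the primed parameters changes the numerator by $\ll\varepsilon_i\sqrt b$ and the denominator by $\ll\varepsilon_in_i$. Therefore, conditionally,

$$z_i,\ z_i'\ll\sqrt b/n_i,\qquad z_i'-z_i\ll\varepsilon_i\sqrt b/n_i .$$

In particular $E[(1+z_i)^p\mid\mathscr F_i]\le1+C_pb/n_i^2$, and likewise for $z_i'$. Since $\sum_{j<i}b/n_j^2\le1/n_i$, we get $M_i,M_i'\ll1$. The differences of $M$ and $M'$ are thus $\ll\sqrt b/n_i$, and Burkholder's inequality gives

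$$M_i-1,\ M_i'-1\ll n_i^{-1/2}\qquad(i<m).$$

The differences of $M'-M$ are $(M_i'-M_i)z_i'+M_i(z_i'-z_i)$. Inserting the bound $M_i'-M_i\ll b^{-1/2}$ just obtained and applying Burkholder's inequality, we find $M_i'-M_i\ll(b^{-1/2}+H^{-1})n_i^{-1/2}\ll1/H$. Inserting this in turn shows that the differences of $M'-M$ are $\ll\sqrt b/(Hn_i)$.

Suppose that a martingale $Z$ with $Z_0=0$ has differences $\ll\alpha\sqrt b/n_i$. Suppose also that $c_m=0$ and $c_j-c_i\ll\alpha'b(j-i)$. Writing $c_jZ_j-c_iZ_i=c_j(Z_j-Z_i)+(c_j-c_i)Z_i$, we obtain from the inequalities of Hölder and Burkholder

$$c_jZ_j-c_iZ_i\ll\alpha\alpha'\sqrt{b(j-i)}\qquad(i<j).\tag{7}$$

At the start of block $i$ the source sawtooth has the value $Y_i=L_i-R_i=R_i(M_i-1)$. By (7), $Y_{i+1}-Y_i\ll\sqrt b$. The error which the lengths $L_i'$ would produce there is

$$e_i:=(L_i'-R_i')-Y_i=R_i(M_i'-M_i)+(R_i'-R_i)(M_i'-1).$$

Here $e_0=e_m=0$. Applying (7) to both terms gives

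$$e_j-e_i\ll\sqrt{b(j-i)}/H=\sqrt{(j-i)/w}.\tag{8}$$

*Fourth step: final block lengths.* By (8), Lemma 1 applies to $e/y$ with $\omega=wy^2$. It yields a predictable sequence $(f_i)$ with $f_0=f_m=0$,

$$f_{i+1}-f_i\ll b/(yH^2),\qquad f_i-e_i\ll y,$$

and $\max|f_i-e_i|\le7y$ outside a negligible event. Thus $f_i\ll n_i/(yH^2)$ and $f_i\ll y+\sqrt{n_i}/H$. Using the first bound if $y\ge\sqrt{n_i}/H$ and the second otherwise, we get $f_i\ll\sqrt{n_i}/H$. The predictable variables $\varphi_i=f_i/R_i'$ $(i<m)$ satisfy $\varphi_{i+1}-\varphi_i\ll b/(yH^2n_i)$.

We subtract $f$ by a slight distortion of the ratios. Given $\mathscr F_i$, the variable $-\log Q_i'$ is distributed like $\sum_{R'_{i+1}\le j<R_i'}\xi_j/j$, with independent standard exponential $\xi_j$. Its conditional mean $\mu_i$ is of order $b/n_i$, and its conditional variance is at most $Cb/n_i^2$. Let $\theta_i$ be $(\varphi_{i+1}-\varphi_i)/\mu_i$, truncated to $[-\frac12,\frac12]$. Then $\theta_i$ is $\mathscr F_i$-measurable, $\theta_i\ll1/(yH^2)$, and the truncation is active only on a negligible event. Define

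$$Q_i''=(Q_i')^{1+\theta_i},\qquad L_0''=\nu,\qquad L''_{i+1}=L_i''Q_i''\quad(i\le m-2),\qquad L_m''=0 .$$

If no truncation occurs, then for $i<m$

$$L_i''=L_i'e^{-\varphi_i+Z_i},\qquad Z_i=\sum_{j<i}\theta_j(\log Q_j'+\mu_j).$$

The sequence $Z$ is a martingale and the $n_i$ decrease. The Hájek–Rényi–Chow inequality [6] gives

$$P\Big[\max_{i<m}n_i|Z_i|>1\Big]\le\sum_jn_{j+1}^2E(Z_{j+1}-Z_j)^2\le\frac{Cn}{y^2H^4}.$$

Outside this event and a negligible one we have $M_i'\le2$, $|\varphi_i|\le1$, and

$$L_i''-L_i'+f_i=-f_i(M_i'-1)+O\big(f_i^2/n_i+n_i|Z_i|\big)=O(1),$$

because $f_i(M_i'-1)\ll1/H$ and $f_i^2/n_i\ll1/H^2$. Consequently, with probability at least $1-Cn/(y^2H^4)$,

$$|(L_i''-R_i')-Y_i|\le Cy\qquad(0\le i\le m).\tag{9}$$

The $i$-th block of the target is now defined to be $[\nu-L_i'',\nu-L''_{i+1}]$. In the last step it will be filled with $b_i'$ spacings, in such a way that, given $\mathscr F_m$, the fillings are independent and uniform. We check that any such target is nearly uniform.

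Raising $Q_i'$ to the power $1+\theta_i$ amounts to multiplying $b_i'$ exponential variables by $1+\theta_i$. Hence the relative entropy of the conditional law of $Q_i''$ with respect to $\mathrm{Beta}(R'_{i+1},b_i')$ is at most

$$b_i'(\theta_i-\log(1+\theta_i))\le b_i'\theta_i^2 .$$

Multiply $P$ by the product over $i$ of the conditional likelihood ratios of these beta laws, evaluated at the $Q_i''$. This gives a probability $P^*$ under which $Q_i''$, given $\mathscr F_i$, has the law $\mathrm{Beta}(R'_{i+1},b_i')$. The density is $\mathscr F_m$-measurable, so the conditional law of the fillings is unchanged.

Since $b_i'$ is $\mathscr F_i$-measurable, backward induction on $i$ shows that under $P^*$, given $\mathscr F_i$, the part of the target to the right of $\nu-L_i''$ is uniform with $R_i'$ spacings. For $i=0$ this says that the target is uniform under $P^*$. The relative entropy of $P$ with respect to $P^*$ is at most $\sum_iEb_i'\theta_i^2\le Cn/(y^2H^4)$. By Pinsker's inequality, the law of the target under $P$ is within

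$$C\sqrt n/(yH^2)\tag{10}$$

of the uniform law in total variation.

*Fifth step: filling the blocks.*

**Lemma 3.** *Let $a\asymp b$ and $|r|\le\bar r$ be integers. Uniform configurations on $[0,1]$ with $a$ and $a+r$ spacings, with counting functions $K_0$ and $K_1$, can be constructed jointly with an increasing homeomorphism $\psi$ of $[0,1]$ so that $K_1\circ\psi-K_0$ lies between $0$ and $r$ and, outside a negligible event,*

$$|\psi(s)-s|\le1/b,\qquad\big|[K_1(\psi(s))-(a+r)\psi(s)]-[K_0(s)-as]\big|\le2\qquad(0\le s\le1).$$

*Proof.* The case $r=0$ is trivial, and by symmetry we may take $r>0$. For $1\le j\le r$ let $a_j=\lfloor ja/r\rfloor-\lfloor(j-1)a/r\rfloor$, which is of order $b/r$. With new independent uniform variables $U_l$ put

$$\sigma_j=\sum_{l\le j}\Gamma_{a_l}(U_l),\quad\sigma_j'=\sum_{l\le j}\Gamma_{a_l+1}(U_l),\quad s_j=\sigma_j/\sigma_r,\quad s_j'=\sigma_j'/\sigma_r' .$$

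Let $\psi$ map each $[s_{j-1},s_j]$ linearly onto $[s'_{j-1},s_j']$. The first configuration consists of the $s_j$ and of $a_j-1$ independent uniform points in the $j$-th interval, for every $j$. The second consists of the images of all these points under $\psi$ and one further uniform point in each interval. Both configurations are uniform, by the representation of spacings as normalized exponential variables.

By Lemma 2, $\zeta_j=\sigma_j'-\sigma_j-j$ is a sum of at most $r$ independent centered terms, each $\ll\sqrt{r/b}$. So $\zeta_j\ll r/\sqrt b$. Also $j-rs_j\ll r/\sqrt b$. It follows that

$$s_j'-s_j=\frac{j-rs_j+\zeta_j-s_j\zeta_r}{\sigma_r'}\ll\frac r{b^{3/2}} .$$

At $s=s_j$ the difference of the two brackets in the lemma is $(j-rs_j)-(a+r)(s_j'-s_j)\ll r/\sqrt b$. Between consecutive $s_j$ it stays within 1 of its linear interpolation. Since $r/\sqrt b\le CH^{-3/20}$, the assertions follow. ∎

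Given $\mathscr F_m$, apply Lemma 3 independently in each block, with $a=b_i$ and $r=r_i$. The first configuration is taken to be the rescaled block of the source, and the second one fills the block of the target. The maps $\psi$ combine to an increasing homeomorphism $u$ of $[0,N]$ onto $[0,\nu]$. Let $K''$ and $Y''$ be the counting function and the sawtooth of the target.

At relative position $s$ in block $i$,

$$Y=(1-s)Y_i+sY_{i+1}+[K_0(s)-b_is].$$

The analogous formula holds for $Y''$, whose values at the ends of the blocks are the $L_i''-R_i'$. Outside a negligible event $|Y_{i+1}-Y_i|\le b$ for all $i$. Hence (9) and Lemma 3 give $|Y''(u(v))-Y(v)|\le Cy$ for all $v$. Furthermore,

$$u(v)-v=[K''(u(v))-K(v)]-[Y''(u(v))-Y(v)],$$

and in block $i$ the first bracket lies between $A_i$ and $A_{i+1}$. Put $\chi=u\circ V$. Using (2), (4), (6) and $y\le H$, we obtain with probability at least $1-Cn/(y^2H^4)$

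$$|Y''(\chi(t))-\beta(t)|\le Cy,\qquad|\chi(t)-t|\le CH\qquad(0\le t\le\nu).$$

The map $\chi$ is continuous, nondecreasing and onto $[0,\nu]$. For sufficiently small random $\epsilon>0$, replacing it by the homeomorphism $(1-\epsilon)\chi+\epsilon\,\mathrm{id}$ changes $Y''\circ\chi$ by at most 2. We take the rescaled inverse of this homeomorphism for $\lambda$. Replacing $\sqrt\nu B$ by $\sqrt nB$ costs at most 1 outside a negligible event.

Finally, by maximal couplings, replace the target by an exactly uniform configuration and $B$ by an exact Brownian bridge. By (10) this adds at most $C\sqrt n/(yH^2)$ to the probability of failure. This proves (1), and with it the theorem. ∎

**2.** We now show that time changes smaller than $n^{-3/4}$ do not suffice.

**Theorem 2.** *For every $\varepsilon\in(0,\frac13)$ there is a $q_0$ with the following property. If $h\ge1/n$ and $q:=1/(hn^{3/4})\ge q_0$, then every coupling satisfies*

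$$P\big[d_n(h)\le(\tfrac13-\varepsilon)\log q\big]\le\varepsilon .$$

Since $d_n(h)$ is nonincreasing in $h$, Theorems 1 and 2 combine to the following statement. The upper bound in its last part is that of [11].

**Corollary.** *Let $h_n>0$ and $0<p<1$. A constant $y$ and couplings with $P[d_n(h_n)>y]\le p$ for all $n$ exist if and only if*

$$\liminf_{n\to\infty}h_nn^{3/4}>0 .$$

*If $h_nn^{3/4}\to\infty$, there are couplings with $P[d_n(h_n)>C]\to0$, where $C$ is absolute. If $h_n=n^{-\gamma}$ with $\frac34<\gamma\le1$, the least $y$ for which some coupling has $P[d_n(h_n)>y]\le p$ is of exact order $\log n$.*

*Proof (Theorem 2).* All limits refer to $q\to\infty$ and are uniform in $n$ and $h$. Put

$$H=nh=n^{1/4}/q\ge1,\quad\ell=H^2q^\varepsilon,\quad\kappa=(4-3\varepsilon)\log q,\quad\theta=\sqrt{\kappa/\ell},\quad a=\theta^{-2}.$$

Then $H\theta\to0$, $\kappa\theta\to0$ and $a+H=o(\ell)$. Let $J=\lfloor n/12\ell\rfloor$ and $t_j=5j\ell$ for $1\le j\le J$. For a function $f$ on $[0,n]$ and $c\in\{0,H\}$ define

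$$T_j^c(f)=\sup_{[t_j+\ell-c,\ t_j+\ell+a+c]}f\ -\inf_{[t_j-a-c,\ t_j+c]}f .$$

These quantities depend on the increments of $f$ over disjoint subintervals of $[0,n/2]$. Take $f(t)=nD_n(t/n)$ and $g(t)=\sqrt nB(t/n)$. Then $T_j^0(f)\le T_j^H(g)+2d_n(h)$ for all $j$, and so

$$\frac1J\sum_je^{\theta T_j^0(f)}\le e^{2\theta d_n(h)}\,\frac1J\sum_je^{\theta T_j^H(g)}.\tag{11}$$

On $[0,n/2]$ the law of $f$ has a bounded density with respect to that of a compensated Poisson process $\Pi$ of rate 1. Likewise, the law of $g$ has a bounded density with respect to that of a Brownian motion $W$. We therefore study the two averages for $\Pi$ and $W$, where their terms are independent and identically distributed. Let $E_\Pi$ and $E_W$ be their expectations.

Each $T_j^c$ is the sum of three independent variables: the increment across the gap between the two windows, and two variables distributed like the maximum of the process over an interval of length $a+2c$. For Brownian motion,

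$$E\exp(\theta\max_{[0,t]}W)=2e^{\theta^2t/2}\Phi(\theta\sqrt t),$$

where $\Phi$ is the standard normal distribution function. Since $\theta^2(a+2H)=1+o(\theta)$, we get with $c_0=2e^{1/2}\Phi(1)$

$$E_W\le e^{\ell\theta^2/2}(c_0+C\theta)^2 .$$

Now let $\Pi^*=\sup_{[0,a]}\Pi$. When $\Pi$ first exceeds a level $x>0$, it is at most $x+1$. Moreover $P[\Pi(t)>1]\le\frac12$ for all $t$, because the median of a Poisson law exceeds its mean by less than 1 (see [5]). Thus $P[\Pi^*>x]\ge2P[\Pi(a)>x+2]$, and integration against $\theta e^{\theta x}dx$ gives

$$Ee^{\theta\Pi^*}\ge1+2e^{-2\theta}E\big[e^{\theta\Pi(a)};\ \Pi(a)>2\big]-2P[\Pi(a)>2].$$

The expectation on the right equals $\exp\{a(e^\theta-1-\theta)\}$ times the probability that a Poisson variable with mean $ae^\theta$ exceeds $a+2$. By the Berry–Esseen theorem it is $e^{1/2}\Phi(1)+O(\theta)$, while $P[\Pi(a)>2]=\frac12+O(\theta)$. Hence

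$$E_\Pi\ge e^{\ell(e^\theta-1-\theta)}(c_0-C\theta)^2,$$

and therefore

$$\log(E_\Pi/E_W)\ge\ell\theta^3/6-C\theta=\theta(\kappa/6-C).\tag{12}$$

By Doob's inequality, the window maxima have bounded exponential moments at $2\theta$. So in both cases the second moment of a term is at most

$$C\exp\{\ell(e^\theta-1)^2\}\le Ce^\kappa$$

times the square of its mean. By Chebyshev's inequality, each average is within a factor $1\pm\theta$ of its expectation, except with probability

$$\frac{Ce^\kappa}{J\theta^2}\le\frac{Ce^\kappa\ell^2}{n}=Cq^{-\varepsilon}.$$

Because of the bounded densities, the same holds for the two averages in (11). These are statements about $f$ and $g$ separately, so they hold under every coupling. From (11) and (12) we conclude that, with probability at least $1-Cq^{-\varepsilon}$,

$$d_n(h)\ge\kappa/12-C=(\tfrac13-\tfrac\varepsilon4)\log q-C .\qquad∎$$

**3.** Finally we turn to the distances considered in [13]. On $\mathscr D[0,1]$ we use Skorokhod's metric

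$$\rho_{\mathscr D}(f,g)=\inf_\lambda\max\big(\|f-g\circ\lambda\|_\infty,\ \|\lambda-\mathrm{id}\|_\infty\big).$$

As in [13], let $\Delta_n(t)=\sqrt n\,tD_{nt}$, where $D_t$ is interpolated linearly between integers. Let $\Delta$ be the Gaussian limit of $\Delta_n$. It has independent increments in $t$, and $\Delta(t+u)-\Delta(t)$ is distributed like $\sqrt uB$. These processes are compared in the metric

$$\rho(x_1,x_2)=\sup_{t\ge0}\frac{\rho_{\mathscr D}(x_1(t),x_2(t))}{t\vee1}.$$

We write $L$ for the Prokhorov distance belonging to $\rho_{\mathscr D}$ or to $\rho$, and $\mathscr L$ for the distribution of a process.

**Theorem 3.** (i) *For all $n$,*

$$\frac1{2\sqrt n}\le L\big(\mathscr L(\sqrt nD_n),\mathscr L(B)\big)\le\frac C{\sqrt n}.$$

(ii) *There is a $c>0$ such that $L(\mathscr L(\Delta_n),\mathscr L(\Delta))\ge c\,n^{-1/2}\log n$ for all large $n$.*

By (i), every $\rho_{\mathscr D}$-Lipschitz functional of $\sqrt nD_n$ whose limit law has a bounded density obeys a Berry–Esseen bound $O(n^{-1/2})$. By (ii), the logarithm cannot be removed for all sample sizes simultaneously.

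*Proof.* (i) Take $h=n^{-1/2}$ and $y=1$ in Theorem 1. The resulting coupling has $P[\rho_{\mathscr D}(\sqrt nD_n,B)>Cn^{-1/2}]\le Cn^{-1/2}$, which gives the upper bound. For the lower bound, note that $\sqrt nD_n$ has jumps of size $n^{-1/2}$. It is therefore at distance at least $1/(2\sqrt n)$ from the closed set of continuous functions, which carries $B$.

(ii) For $k\le n$ put $m_k(x)=\sqrt n\sup_sx(k/n)_s$. A time change does not alter a supremum, so $m_k$ is $\sqrt n$-Lipschitz for $\rho$. Let $j=\lfloor(\log n)/25\rfloor$. Let $F$ be the closed set of all $x$ such that $m_{k+j}(x)-m_k(x)\ge2j$ for some $k\le n-j$. One observation raises $\sup_skD_k(s)$ by at most 1, so $m_{k+j}(\Delta_n)-m_k(\Delta_n)\le j$. Thus $\Delta_n$ is at distance at least $j/(2\sqrt n)$ from $F$. It remains to show that $P[\Delta\in F]\ge\frac14$ for large $n$.

Consider the $I=\lfloor n/j\rfloor-1$ indices $k=j,2j,\dots,Ij$. Call $k$ *central* if $\Delta(k/n)$ attains its maximum at a point $s_k\in[\frac14,\frac34]$. The location of the maximum of a Brownian bridge is uniformly distributed. So the number of central indices has mean $I/2$, and it is at least $I/4$ with probability at least $\frac13$.

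If $k$ is central, then given the past, $m_{k+j}(\Delta)-m_k(\Delta)$ is at least the increment of $\sqrt n\Delta$ at $s_k$. This increment is centered normal with variance at least $3j/16$. For large $n$ it exceeds $2j$ with probability at least $n^{-1/2}$. The probability that there are at least $I/4$ central indices and that all of them fail is therefore at most $(1-n^{-1/2})^{I/4}$, which tends to 0. ∎
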